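\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{The memory needed to match the LZ77 randomness test in one pass and in two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test based on the LZ77 code was recommended by Ryabko for random number generators. We ask how much memory a deterministic test of a fixed significance level needs in order to reject every $n$-bit sample that the LZ77 test rejects. For greedy parsing and Ryabko's encoding of the phrases, the answer is $\Theta(n/\log\log n)$ bits with one left-to-right pass, and $\Theta(n\log\log n/\log n)$ bits with two passes or any fixed larger number. We derive this from a general trade-off. Rejecting all samples with at most $\sigma n/\log n$ phrases takes memory of order $\frac{n}{\log n}\cdot\frac{\sigma^2}{1-\sigma^2}$ in one pass and $\frac{n}{\log n}\log\frac{1}{1-\sigma^2}$ in two, uniformly for $(\log n)/\sqrt n\le\sigma\le 1-C/\log n$. The constants depend only on the significance level.
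\end{abstract}

\textbf{keywords:} randomness testing, random number generator, statistical test, Lempel-Ziv code, memory, data stream, communication complexity.

\section{Introduction and the statement of the problem}

Any lossless code gives a test for random number generators (RNGs): a sample is declared non-random if the code shortens it by enough bits \cite{rm}. In \cite{r21} Ryabko considered this test for the LZ77 code \cite{zl}, applied it to sequences with long repeated fragments, and recommended it for physical RNGs. Later he showed that it detects sequences which tests based on Markov models miss \cite{r24}.

The LZ77 encoder keeps the whole sample, whereas a device that watches a physical RNG has little memory. A tester, however, does not need the codeword, or even its length. It would be satisfied with any test of level $\alpha$ whose critical region contains that of the LZ77 test. This freedom can be worth a great deal. For example, all samples of the form $uu$ can be rejected by comparing $\lceil\log(1/\alpha)\rceil$ pairs of bits. So we pose the following problem: \emph{how much memory is needed to reject all the samples that LZ77 compresses by a given amount, while rejecting at most a fraction $\alpha$ of all samples?}

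We solve it up to constant factors for deterministic tests with a fixed number of passes and a fixed $\alpha$. The solution has two parts. When the memory $S$ lies between $\log n$ and $n/\log n$, the number of LZ77 phrases that a test can guarantee in every accepted sample is of order $\sqrt{nS/\log n}$, in one pass or several. When the samples to be rejected are compressed only by a factor $1-\varepsilon$, where $C/\log n\le\varepsilon\le1/2$, the number of passes matters. One pass needs about $1/\varepsilon$ bits of memory per phrase, two passes need about $\log(1/\varepsilon)$, and further passes save only a constant factor. The test of \cite{r21} corresponds to $\varepsilon$ of order $\log\log n/\log n$.

The closest earlier results known to us concern compression and estimation. Mayordomo, Moser and Perifel \cite{mmp} constructed a sequence which is compressed by LZ78 but by no one-pass compressor with polylogarithmic memory. Gagie \cite{ga} obtained a trade-off between the memory and the redundancy of one-pass compressors. Their hard inputs consist of repetitions of a block, and a test can reject such inputs cheaply, as in the example above. Randomized algorithms that estimate LZ77 compressibility by counting distinct subwords are given in \cite{rrrs,be}. They may err on any particular sample, and our lower bounds do not apply to tests that use additional random bits in this way.

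Several ideas are borrowed. Tables of the words seen so far are used in the tests of Marsaglia and Zaman \cite{mz}. One of our tests uses the non-overlapping codes of Gilbert and Levenshtein, see \cite{bl}. The passage from small memory to product sets is standard in communication complexity \cite{kn}. The selection among random continuations in Lemma~\ref{splice} resembles the ``go with the winners'' method \cite{av}. The pair of costs $1/\varepsilon$ and $\log(1/\varepsilon)$ is familiar from lopsided set disjointness \cite{mnsw,pa}, which suggested the answer for two passes, although our proofs do not use those results.

Section II fixes the model, and Section III states the main result. Section IV describes the tests. Sections V and VI prove the lower bounds, and a brief conclusion follows.

\section{Definitions and auxiliary results}

\subsection*{The model.}
Under the hypothesis $H_0$ the sample $x=x_1\dots x_n$ is uniformly distributed on $\{0,1\}^n$. We write $\lambda$ for the uniform measure on words of a given length, and ``random'' means uniformly distributed. Logarithms are binary. We fix $\alpha\in(0,1)$ and put
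$$\beta=1-\alpha,\qquad m=n/\log n .$$
Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on $\alpha$, and $n$ is assumed to be sufficiently large.

A \emph{$p$-pass test with memory $S\ge1$} is a deterministic machine with at most $2^S$ states which reads $x$ from left to right $p$ times. Its transitions may depend arbitrarily on $n$, the pass and the position. Its final state determines whether $x$ is accepted. It has \emph{level} $\alpha$ if the accepted set has measure at least $\beta$.

Cut the positions into $r$ segments, and fix the state at the end of every segment in every pass. The words that produce these states form a product set. Hence the accepted set is a union of at most $2^{rpS}$ sets $B_1\times\dots\times B_r$, where $B_i$ is a set of contents of the $i$-th segment.

\subsection*{The LZ77 test.}
A \emph{parsing} divides $x$ into phrases, each of which is a letter or a subword of the text preceding it. The LZ77 parsing is greedy: each phrase is as long as possible. It has the least number of phrases, since by induction its $i$-th phrase ends no earlier than that of any other parsing. Denote this number by $z(x)$, and let $L(x)=n/z(x)$ be the mean phrase length.

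As in \cite{r21}, a copied phrase is represented by the position $s$ of an earlier occurrence and by its length $l$. An integer $j$ is encoded by
\begin{equation}\label{int}
\log j+2\log\log(j+1)+O(1)
\end{equation}
bits. The at most two phrases that introduce a new letter cost $O(1)$ bits. The choice among earlier occurrences will not matter. If $|LZ(x)|$ is the total code length, the \emph{LZ77 test} rejects $H_0$ when
\begin{equation}\label{lztest}
n-|LZ(x)|\ge\log(1/\alpha).
\end{equation}

\subsection*{New windows.}
A \emph{window} is an interval of $k\ge2$ positions of $x$. It is \emph{new} if the word in it has no occurrence starting earlier. A new window cannot lie inside one phrase, so it contains a boundary between phrases. Thus $z(x)$ is at least the size of any family of disjoint new windows.

For $W\subset\{0,1\}^k$, let $Y_W(x)$ be the largest number of disjoint new windows holding words of $W$. If $k=O(\log n)$, it can be found in one pass with $|W|+O(\log n)$ bits. Keep the last $k$ letters and one bit for each word of $W$, showing whether it has appeared. Count a new window from $W$ whenever it is disjoint from the last counted one. Since $Y_W\le z$, the rule
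\begin{equation}\label{rule}
\mbox{reject $H_0$ if}\quad Y_W(x)\le n/L
\end{equation}
rejects every $x$ with $L(x)\ge L$, even if $W$ depends on $x$.

\subsection*{Some properties of words.}

\begin{lemma}\label{miss}
A given word of length $j$ is absent from all of $J$ given starting positions of a random sequence with probability at most $3\cdot2^j/J$.
\end{lemma}

{\it Proof.} The number of occurrences has mean $J2^{-j}$. Two occurrence indicators at distance $s$ are independent if $s\ge j$, and otherwise have covariance at most $2^{-j-s}$. So the variance is at most $3J2^{-j}$, and Chebyshev's inequality applies. \hfill$\square$

\begin{lemma}\label{paint}
Let $y$ be a concatenation of $t$ pieces, each a letter or a subword of a word $D$, $|D|\ge2$. Then $z(y)=O(t+|D|/\log|D|)$. In particular, $z(D)=O(|D|/\log|D|)$.
\end{lemma}

{\it Proof.} While writing $y$, we keep a partition of the positions of $D$ into intervals. Each interval is either untouched or known, and the content of a known interval occurs in the text already written. At first there is one untouched interval. To write a subword of $D$, split the partition at its two ends, write the $j$ intervals between them, and merge these into one known interval. The number of intervals grows by at most $3-j$, so at most $3t$ intervals are written in all.

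A known interval is one phrase. The untouched intervals that are written have total length at most $|D|$. Cut them into at most $|D|/g+3t$ blocks of length at most $g=\lceil\frac12\log|D|\rceil$. A block equal to an earlier block is one phrase. The other blocks have at most $g2^{g+1}=O(|D|/\log|D|)$ letters altogether, and we spell them out. \hfill$\square$

\begin{lemma}\label{typ}
With probability at least $1-\beta/8$, a random word $u$ of length $h$ has $z(u)\le h/\log h+O(h/\log^2h)$.
\end{lemma}

{\it Proof.} For $1\le j\le\log h$ let $N_j$ be the number of phrases shorter than $j$, and put $t=\lceil\sqrt{h2^j}\rceil$. By Lemma~\ref{paint}, $O(t/\log h)$ phrases start in the first $t$ or the last $j$ positions. Let $f$ be the fraction of words of length $j$ absent from $u_1\dots u_t$. Lemma~\ref{miss} gives $\E f=O(2^j/t)$.

Consider any other position $\tau$. Whether a phrase starts there is determined by $u_1\dots u_\tau$. Given these letters, such a phrase is shorter than $j$ with probability at most $2f$. Since always $z(u)=O(h/\log h)$,
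$$\E N_j\le O(t/\log h)+2\E(fz(u))=O(\sqrt{h2^j}/\log h).$$
So $\E\sum_jN_j=O(h/\log h)$. It remains to use Markov's inequality and $z(u)\lfloor\log h\rfloor\le h+\sum_jN_j$. \hfill$\square$

\section{The memory of tests for compressible samples}

Let $S_p(n,L)$ be the least memory of a $p$-pass test of level $\alpha$ that rejects all $x\in\{0,1\}^n$ with $L(x)\ge L$. It does not increase with $p$ or $L$.

\begin{theorem}\label{main}
There are positive constants $c,C$, depending only on $\alpha$, with the following property. Let $n$ be large, $\log n+C\le L\le\sqrt n$ and $\sigma=(\log n)/L$. Then

i) for one pass,
$$c\,m\,\frac{\sigma^2}{1-\sigma^2}\le S_1(n,L)\le C\,m\,\frac{\sigma^2}{1-\sigma^2}\,;$$

ii) for every $p\ge2$,
$$\frac{c\,m}{p}\log\frac1{1-\sigma^2}\le S_p(n,L)\le C\,m\log\frac1{1-\sigma^2}\,.$$
\end{theorem}

\begin{corollary}\label{cor}
The least memory of a $p$-pass test of level $\alpha$ that rejects every sample rejected by the LZ77 test (\ref{lztest}) is $\Theta(n/\log\log n)$ for $p=1$, and $\Theta(n\log\log n/\log n)$ for each fixed $p\ge2$.
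\end{corollary}

At $L=\sqrt n$ the memory is already that of a counter. At the other end, Lemma~\ref{typ} shows that no such test exists when $\log n-L$ exceeds a suitable constant.

Throughout the proofs we write $d=L-\log n$. If $d=\Omega(\log n)$, both expressions in the theorem have order $n\log n/L^2$. If $d\le\log n$, they have orders $n/d$ and $m\log(2(\log n)/d)$. So Theorem~\ref{main} is the combination of Theorems~\ref{upper}, \ref{root} and \ref{near} below.

{\it Proof of the corollary.} It suffices to show that (\ref{lztest}) holds when $L(x)\ge\log n+4\log\log n$ and fails when $L(x)<\log n+\frac12\log\log n$. Write $z=z(x)$.

By (\ref{int}), a length $l$ costs at most $\frac32\log l+O(1)$ bits, and $\log l\le\log\log n+l/\log n$. Summing over the phrases,
$$|LZ(x)|\le z\bigl(\log n+\tfrac72\log\log n+O(1)\bigr)+\tfrac32m .$$
In the first case this is $n-\Omega(m\log\log n)$, as required.

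In the second case $z>m/2$. By greediness, two phrases that are equal and are followed by the same letter must be adjacent. So a word is a phrase at most five times, and a pair $(s,l)$ is used at most five times. Keep only the copied phrases with $l\le\log^3n$ and $s>\sqrt n$. Their number is $z'=z(1-O(\log^{-2}n))$. There are $O(Q\log\log n)$ pairs with $l\le\log^3n$ and $sl\le Q$. Hence the $j$-th smallest product $sl$ among the kept phrases is $\Omega(j/\log\log n)$, and
$$\textstyle\sum\log(sl)\ge z'\bigl(\log z'-O(\log\log\log n)\bigr).$$
Each kept phrase also pays $2\log\log(s+1)\ge2\log\log n-2$. As $\log z'\ge\log n-\log\log n-2$, we obtain
$$|LZ(x)|\ge z\bigl(\log n+(1-o(1))\log\log n\bigr)>n .$$
This proves the second statement. \hfill$\square$

\section{Tests with small memory}

\begin{theorem}\label{upper}
Let $\log n+C\le L\le\sqrt n$, where $C$ is a sufficiently large constant.

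i) If $d\le\log n$, then $S_1(n,L)=O(n/d)$.

ii) If $d\le\log n$, then $S_2(n,L)=O(m\log(2(\log n)/d))$.

iii) If $d\ge\log n$, then $S_1(n,L)=O(n\log n/L^2)$.
\end{theorem}

For $\Lambda=2^a$, $a\ge0$, call a word or a window \emph{marked} if it begins with $0^a$. By Lemma~\ref{miss}, a random block of $7\Lambda$ letters contains $0^a$ with probability at least $1/2$. We first show that a random sample can be almost tiled by new marked windows that stay near a fixed grid.

\begin{lemma}\label{tile}
There is an integer constant $C_1$ such that the following holds. Let $k=\lceil\log n\rceil+5$, $\Lambda\le k$, $q=k+C_1\Lambda$ and $R=\lceil C_1\Lambda\log k\rceil$. With probability at least $1-\alpha$, a random $x$ has more than $n/(q+1)$ disjoint new marked windows of length $k$, each starting at a position $jq+s$ with $j\ge0$ and $1\le s\le R$.
\end{lemma}

{\it Proof.} Call a word $y$ of length $R+k$ \emph{generic} if its subwords of length $\lfloor k/2\rfloor$ at different positions are different. Fix a generic $y$ and $r$ of its subwords of length $k$. We claim that
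\begin{equation}\label{allold}
\Pr(\mbox{all $r$ words occur in $x$})\le2e^{-r/16}.
\end{equation}

Let $X$ count the occurrences of these words in a group of $k$ consecutive starting positions. Then $\Pr(X\ge1)\le kr2^{-k}$. Condition on the letters up to the end of the $i$-th occurrence. Since $y$ is generic, another occurrence at distance at most $k/2$ forces the next letter of $x$ to be the letter that follows in $y$. This has probability at most $1/2$. An occurrence in the group at a larger distance has probability at most $kr2^{-k/2}=o(1)$. So $\Pr(X\ge i)\le kr2^{-k}(2/3)^{i-1}$, and
$$\E(5/4)^X\le1+\tfrac32kr2^{-k}.$$
Divide the starting positions into such groups. The odd groups are independent, and so are the even ones. If all the words occur, one of the two families has at least $r/2$ occurrences. This has probability at most $2(5/4)^{-r/2}\exp(\frac32rn2^{-k})$, which gives (\ref{allold}) because $2^k\ge32n$.

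For a word $x'$, let $\varphi_s(x')$ be the probability that a random $y$ is generic and that all its marked windows starting in the first $s$ positions hold subwords of $x'$. Use (\ref{allold}) and cut these $s$ positions into blocks of length $7\Lambda$. We get
$$\E\varphi_s(x)\le2\bigl((1+e^{-1/16})/2\bigr)^{\lfloor s/(7\Lambda)\rfloor}.$$
So for a small absolute constant $\kappa\in(0,1)$ the function
$$\Phi(x')=2+\frac1\Lambda\sum_{s=1}^Re^{\kappa s/\Lambda}\varphi_s(x')$$
has $\E\Phi(x)$ bounded by an absolute constant. It does not decrease when $x'$ is extended. Choose $C_2$, independent of $C_1$, so that $\Pr(\Phi(x)>C_2)\le\alpha/2$.

For $\tau\le n-R-k$, let $g$ be the number of positions after $\tau$ that precede the first new marked window starting after $\tau$, truncated at $R$. Let $y$ be the $R+k$ letters after $\tau$, and condition on $x_1\dots x_\tau$. Except with probability $k^{O(1)}2^{-k/2}$, the word $y$ is generic and no window of $y$ repeats an earlier window that ends after $\tau$. In that case a window of $y$ which is not new holds a subword of $x_1\dots x_\tau$. So $g\ge s$ has conditional probability at most $\varphi_s(x_1\dots x_\tau)+n^{-1/3}$. Since $e^{\kappa R/\Lambda}=k^{O(1)}$, summation by parts gives
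\begin{equation}\label{mgf}
\E(e^{\kappa g/\Lambda}\mid x_1\dots x_\tau)\le\Phi(x_1\dots x_\tau).
\end{equation}

We now select windows in rounds. A round has an index $j$ and a delay $\delta$, both initially $0$, and starts at $\tau=jq+\delta$. If $\delta+g<R$, we select the window found, and the next round has index $j+1$ and delay $\max(0,\delta+g-C_1\Lambda)$. Otherwise the round fails, and the next one has index $j+k$ and delay $0$. In both cases the next round starts after all the letters examined so far. We stop before any round with $\tau>n-R-k$ or $\Phi(x_1\dots x_\tau)>C_2$.

Take $C_1\ge4/\kappa$ so large that $C_2e^{-\kappa C_1}\le1/2$. Let $E_i$ be the expectation of $e^{\kappa\delta/\Lambda}$ in the $i$-th round, counted as $0$ if that round is not played. By (\ref{mgf}), $E_{i+1}\le1+E_i/2$, so $E_i\le2$. Hence the $i$-th round is played and fails with probability at most $2C_2e^{-\kappa R/\Lambda}\le k^{-4}$. With probability $1-o(1)$ there are at most $k^{-3}n/q$ failures. If also $\Phi(x)\le C_2$, the index reaches $n/q-k$. The number of selected windows is then at least
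$$(1-k^{-2})\,n/q-k>n/(q+1),$$
because $q=O(k)$. \hfill$\square$

{\it Proof of Theorem~\ref{upper}.} i) In Lemma~\ref{tile} take the largest $\Lambda=2^a$ with $C_1\Lambda+7\le d$, so that $q+1\le L$. Let $W$ consist of all marked words of length $k$. Then (\ref{rule}) has level $\alpha$, and $|W|=2^k/\Lambda=O(n/d)$.

ii) The first pass will choose a smaller set $W$, and the second will apply (\ref{rule}). Recall that a set of at most $t$ elements of a universe of size $N\ge t$ can be stored in $O(t\log(2N/t))$ bits.

Let first $d\le\sqrt{\log n}$, and use Lemma~\ref{tile} with $\Lambda=1$. The first pass stores the unordered set of the words $x_{jq+1}\dots x_{jq+R+k}$, $0\le j<n/q$, padded with zeros if necessary. There are $O(m)$ of them, of length $\log m+O(\log\log n)$, so this takes $O(m\log\log n)$ bits. Let $W$ consist of their subwords of length $k$. Then $|W|=O(m\log\log n)$ too. The level is $\alpha$ by the lemma.

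Now let $d>\sqrt{\log n}$. Put $\varepsilon=c_1d/\log n$ with a small constant $c_1$, and $k=\lceil\log(n/\varepsilon)\rceil$. Let $\Lambda$ be the largest power of two not exceeding $\varepsilon\log n$. The first pass selects disjoint marked windows greedily, and $W$ is the set of their contents. It has at most $n/k$ elements in a universe of size $2^k/\Lambda=O(m/\varepsilon^2)$. So the memory is $O(m\log(1/\varepsilon))$.

The expected wait for the next marked window is $O(\Lambda)$, so on average $O(\varepsilon n)$ positions remain uncovered. Whether a window is selected is known after its first $a$ letters. At that moment its chance of equalling any given earlier marked window is at most $2^{a-k}$. There are at most $n/k$ selected windows, and on average at most $n2^{-a}$ marked ones. Hence on average at most $\varepsilon n/k$ selected windows are not new. By Markov's inequality, $Y_W\ge(1-O(\varepsilon))n/k$ with probability at least $1-\alpha$. Since $k\le\log n+d/2$, this exceeds $n/L$ if $c_1$ is small enough.

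iii) By i) and monotonicity, we may assume that $L/\log n$ exceeds a large constant. Put $Z=n/L$, take the least $k$ with $2^k\ge128kZ$, and let $a=\lceil\log k\rceil+1$. Let $V$ consist of the words $0^a1w1$ of length $k$ in which $w$ does not contain $0^a$; this is the Gilbert-Levenshtein code \cite{bl}. At least half of all $w$ qualify, so $|V|\ge2^k/(32k)\ge4Z$. Words of $V$ end in $1$ and contain $0^a$ only at the start, so their occurrences cannot overlap. Thus $z(x)$ is at least the number of distinct words of $V$ in $x$.

Take $r=\lfloor n/\ell\rfloor\ge1$ disjoint segments of length $\ell=\lceil6\cdot2^k/\alpha\rceil+k=O(Z\log n)$. Assign a word of $V$ to the segment given by its binary value modulo $r$. In each segment, count the distinct words assigned to it that occur there, and then clear the table. Reject if the total is at most $Z$.

The values are below $2^{k-a}=O(Z)$, so the memory is $O(Z/r+\log n)=O(n\log n/L^2)$. By Lemma~\ref{miss}, each word is missed with probability at most $\alpha/2$. So with probability at least $1-\alpha$ the total is at least $|V|/2>Z$. \hfill$\square$

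\section{A lower bound for highly compressible samples}

\begin{theorem}\label{root}
Every $p$-pass test of level $\alpha$ with memory $S$ accepts a word $x$ with
$$z(x)=O\bigl(\sqrt{npS/\log n}\,\bigr).$$
Consequently, $p\,S_p(n,L)=\Omega(n\log n/L^2)$.
\end{theorem}

For a non-empty set $B$ of words of equal length, let $M(v)$ be the probability that a random continuation of $v$ to that length lies in $B$. It equals $\lambda(B)$ on the empty word, and $M(v0)+M(v1)=2M(v)$. The next lemma builds a word of $B$ out of a few random words, at the price of a bounded number of cuts for each doubling of $M$.

\begin{lemma}\label{splice}
Let $D_1,\dots,D_{10}$ be independent random words of length $\ell$, and let $B\subset\{0,1\}^{\ell'}$ be non-empty, $\ell'\le\ell$. Then $B$ contains a concatenation of $T$ pieces, each a subword of some $D_i$ followed by at most one letter, where $\E T\le2\log(1/\lambda(B))+2$.
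\end{lemma}

{\it Proof.} We extend a prefix $v$ in stages, starting from the empty word. Let $\mu=M(v)>0$. Continue $v$ in ten ways simultaneously, using the letters of $D_1,\dots,D_{10}$ at positions $|v|+1,|v|+2,\dots$. A continuation drops out when its value of $M$ falls below $\mu/2$. The stage ends at the first moment when one of the following cases applies.

a) A remaining continuation has $M\ge2\mu$. It becomes the new $v$.

b) All ten have dropped out. Take one that dropped out at this moment and flip its last letter. Before that letter $M$ was at least $\mu/2$, so the resulting word has $M>\mu/2$. It becomes the new $v$.

c) Neither a) nor b) holds, and the length is $\ell'$. Any remaining continuation belongs to $B$, and we take it.

We stop at length $\ell'$. Each stage ends at a stopping time, so the next one uses fresh random letters.

Consider one continuation, stopped when $M$ leaves $[\mu/2,2\mu)$ or the word ends. Its value is a martingale bounded by $4\mu$. If $f$ is the probability of leaving downwards, then $\mu\le f\mu/2+4(1-f)\mu$, that is, $f\le6/7$. So b) has conditional probability at most $(6/7)^{10}<1/4$.

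Let $T_a,T_b$ count the stages of types a) and b), and let $T\le\ell'$ count all stages. Then $\E T_b\le\E T/4$. Since $M\le1$, we have $T_a-T_b\le\log(1/\lambda(B))$. Hence $T\le\log(1/\lambda(B))+2T_b+1$, and taking expectations finishes the proof. \hfill$\square$

{\it Proof of Theorem~\ref{root}.} By Lemma~\ref{paint} we may assume $pS\le m$. Put $\ell=\lceil\sqrt{npS\log n}\,\rceil$, and cut the positions into $r\le2n/\ell$ segments of length at most $\ell$. The accepted set contains a product $B_1\times\dots\times B_r$ with
$$\textstyle\sum_i\log(1/\lambda(B_i))\le rpS+\log(1/\beta).$$
Apply Lemma~\ref{splice} to every $B_i$, with the same ten words. For some value of $D=D_1\dots D_{10}$ we obtain an accepted $x$ made of $O(rpS)$ letters and subwords of $D$. Lemma~\ref{paint} gives $z(x)=O(npS/\ell+\ell/\log\ell)$. This is the stated bound, as $\ell\ge\sqrt n$. \hfill$\square$

\section{A lower bound for slightly compressible samples}

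\begin{theorem}\label{near}
There are constants $c_0,C_0>0$ such that, for $C_0\le d\le c_0\log n$,

i) $S_1(n,L)=\Omega(n/d)$;

ii) $p\,S_p(n,L)=\Omega(m\log((\log n)/d))$ for every $p$.
\end{theorem}

Write $x=uv$, where $|u|=h=\lfloor n/2\rfloor$ and $|v|=n'=n-h$. Informally, almost every word of length a little below $\log n$ occurs in $u$, so the beginning of a phrase of $v$ may be chosen almost freely. We gain whenever the next $b$ letters of $u$ are also an acceptable continuation. The word $u$ offers about $n/b$ independent chances of this kind, and a test with much less memory cannot spoil them all. Both parts of the theorem follow from one lemma.

\begin{lemma}\label{key}
There is a constant $\theta_0$ with the following property. Let $\theta\ge\theta_0$, and let $b$ be an integer with $\theta^3\le b\le\theta^{-7}\log n$. Let $\mathcal B$ be a family of subsets of $\{0,1\}^{n'}$ such that
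$$\log|\mathcal B|\le\frac n{\theta^9b},\qquad\lambda(B)\ge\theta^{-m/24}\quad(B\in\mathcal B).$$
Then for all $u$ outside a set of measure $\beta/4$, every $B\in\mathcal B$ contains a word $v$ with $L(uv)\ge\log n+b/\theta^2$.
\end{lemma}

{\it Proof.} We take $\theta_0\ge2^{24}$ and enlarge it as needed. Let $N=2^k$ be the largest power of two not exceeding $n/(\theta^5b)$. Then $2\theta m\le N\le n$, so $k=(1-o(1))\log n$ and $b\le k/3$.

\emph{Step 1: the dictionary.} Extend $u$ to an infinite random sequence. Its $j$-th \emph{slot}, $j\ge0$, consists of the positions $jb+1,\dots,jb+k$. For $w\in\{0,1\}^k$, let $F(w)$ be the $b$ letters that follow the first slot holding $w$. Reveal the sequence slot by slot. Whenever a slot holds a word not held by an earlier slot, the value of $F$ at that word is the next, still unrevealed, block. So $F$ is a uniformly random function from $\{0,1\}^k$ to $\{0,1\}^b$.

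Let $U$ be the set of words in the first $J=\lfloor n/(3b)\rfloor$ slots. For $w\in U$, the word $wF(w)$ occurs in $u$. Say that $w$ \emph{branches} if both $w0$ and $w1$ are prefixes of words of $U$. Let $\mathcal T$ consist of the words that do not branch but all of whose proper prefixes do. This is a complete prefix code determined by $U$. Its words occur in $u$, and those of length $k$ belong to $U$. Put
$$e(w)=k-|w|,\qquad\rho=\sum_{w\in\mathcal T,\ |w|<k}2^{-|w|}\,2^{e(w)/2}.$$
Call $U$ \emph{regular} if $\rho\le\theta^{-4}$ and all words of $\mathcal T$ have length at least $k/3$.

If $w\in\mathcal T$ and $|w|<k$, then $w0$ or $w1$ begins none of the $J$ slots. So Lemma~\ref{miss} gives
$$\E\rho\le\sum_{j<k}2^{(k-j)/2}\cdot\frac{6\cdot2^{j+1}}{J}=O(N/J)=O(\theta^{-5}).$$
By the same lemma, with probability $1-o(1)$ every word of length $\lceil k/3\rceil$ begins one of these slots. Hence $U$ is regular with probability $1-O(1/\theta)-o(1)$.

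A word of length $k$ outside $U$ has a proper prefix in $\mathcal T$. So a regular $U$ omits at most $\theta^{-4}N$ words, and there are at most $2^{N/\theta^3}$ regular sets.

The set $U$ and the function $F$ are dependent. In Steps 2 and 3 we therefore \emph{fix} a regular $U$ and a set $B\in\mathcal B$, and let $F$ be uniformly random. Step 4 takes a union bound over $U$ and $B$.

\emph{Step 2: choosing a phrase.} We keep the set $Q$ of arguments at which $F$ has been examined, and we shall ensure that $|Q|\le N/\theta$. Call $w\in\mathcal T$ \emph{fresh} if $|w|=k$ and $w\notin Q$. Put $\gamma(w)=1$ for fresh words, and $\gamma(w)=\theta^{1/2}2^{e(w)/4}$ for the other words of $\mathcal T$. Then
\begin{equation}\label{three}
\sum_{w\in\mathcal T}2^{-|w|}\gamma(w)^2\le1+\theta|Q|/N+\theta\rho\le3 .
\end{equation}
Let $M$ be defined from $B$ as in Section V. For $M(v)>0$ and $|v|\le n'-b$ put
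$$G(v)=\{y\in\{0,1\}^b:M(vy)\ge M(v)/2\}$$
and $\pi(v)=\lambda(G(v))>0$. If $|v|\le n'-k$, there is a word $w\in\mathcal T$ with
\begin{equation}\label{choice}
M(vw)\ge M(v)\,\frac{\gamma(w)}{4\sqrt{\pi(v)}}\,.
\end{equation}
Indeed, sum over the words $w\in\mathcal T$ that begin with an element of $G(v)$. For them $\sum2^{-|w|}=\pi(v)$ and $\sum2^{-|w|}M(vw)\ge M(v)/2$. By (\ref{three}) and the Cauchy-Schwarz inequality, $\sum2^{-|w|}\gamma(w)\le\sqrt{3\pi(v)}$. Since $\sqrt3/4<1/2$, inequality (\ref{choice}) cannot fail for all of them.

\emph{Step 3: building a word of $B$.} An \emph{attempt} starts with the empty $v$ and repeats the following move while $|v|\le n'-2k$. Take the first $w$ satisfying (\ref{choice}). If $w$ is fresh and $\pi(vw)\ge1/\theta$, examine $F(w)$ and add $w$ to $Q$. If $F(w)$ was examined and lies in $G(vw)$, call the move a \emph{hit} and replace $v$ by $vwF(w)$. In all other cases replace $v$ by $vw$. At the end $M(v)>0$, and fewer than $2k$ further letters complete $v$ to a word of $B$.

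A move adds between $k/3$ and $k+b$ letters, so the number $I$ of moves satisfies $m/3\le I\le2m$. Let the $i$-th move start from $v_i$ and choose $w_i$, with weight $\gamma_i$ at that moment. It multiplies $M$ by at least $\gamma_i/(8\sqrt{\pi(v_i)})$. Since $M\le1$,
\begin{equation}\label{budget}
\sum_{i=1}^I\log\frac{\gamma_i}{\sqrt{\pi(v_i)}}\le3I+\frac m{24}\log\theta\le\frac I4\log\theta .
\end{equation}
This has two consequences. First, $\sum_ie(w_i)\le I\log\theta$. Secondly, the number of non-fresh $w_i$ plus the number of $i$ with $\pi(v_i)<1/\theta$ is at most $I/2$.

If $w_i$ is fresh but $F(w_i)$ is not examined, then $i=I$ or $\pi(v_{i+1})<1/\theta$. Thus every attempt examines at least $I/2-1\ge\lceil m/7\rceil$ values. Each of them gives a hit with conditional probability at least $1/\theta$. Call the attempt \emph{successful} if it has at least $m/(14\theta)$ hits. By the Chernoff bound applied to the first $\lceil m/7\rceil$ values, an attempt is unsuccessful with conditional probability at most $e^{-m/(56\theta)}$.

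Make $\lfloor N/(2\theta m)\rfloor\ge N/(4\theta m)$ attempts, starting with an empty $Q$ and carrying it over from one attempt to the next. Then $|Q|\le N/\theta$ throughout. The probability that no attempt is successful is at most $e^{-N/(224\theta^2)}$.

\emph{Step 4: counting the phrases.} There are at most $2^{2N/\theta^3}$ pairs $(U,B)$. So with probability $1-o(1)$ the function $F$ has a successful attempt for every such pair. With probability at least $1-\beta/4$ this holds, the actual set $U$ is regular, and $u$ satisfies the bound of Lemma~\ref{typ}.

Assume these three events, and let $v\in B$ come from a successful attempt for the actual $U$. Every move appends a subword of $u$, so $z(uv)\le z(u)+I+2k$. The mean length of a move is at least
$$k-\log\theta+\frac b{28\theta}\ge\log n-\log(2\theta^6b)+\frac b{28\theta}.$$
As $b\ge\theta^3$, this is at least $\log n+\Delta$, where $\Delta=b/(30\theta)\le\log n$. Therefore
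\begin{align*}
z(uv)&\le\frac h{\log n}+\frac{n'}{\log n+\Delta}+O\Bigl(\frac n{\log^2n}\Bigr)\\
&\le m\Bigl(1-\frac{\Delta/4-O(1)}{\log n}\Bigr)\le\frac n{\log n+b/\theta^2}\,,
\end{align*}
because $\Delta/4-O(1)\ge b/\theta^2$ when $\theta_0$ is large. \hfill$\square$

{\it Proof of Theorem~\ref{near}.} i) Take $\theta=\theta_0$ and $b=\lceil\theta^2d\rceil$. These are admissible in Lemma~\ref{key} if $C_0$ is large and $c_0$ is small. Consider a one-pass test of level $\alpha$ with $S\le n/(\theta^9b)$. The set $B(u)$ of accepted continuations of $u$ depends only on the state after $u$, and $\E\lambda(B(u))\ge\beta$. So $\lambda(B(u))\ge\beta/2$ for a set of $u$ of measure at least $\beta/2$. Apply the lemma to the family of these sets $B(u)$, which has at most $2^S$ members. It gives an accepted word with $L(uv)\ge\log n+d$. Hence $S_1(n,L)>n/(\theta^9b)$.

ii) Take $\theta=((\log n)/d)^{1/14}$ and $b=\lfloor\theta^4d\rfloor=\lfloor\theta^{-10}\log n\rfloor$. For small $c_0$ these are admissible, $b/\theta^2\ge d$, and $n/(\theta^9b)\ge\theta m$. Consider a $p$-pass test of level $\alpha$ with $pS\le(m\log\theta)/50$. Its accepted set is a union of at most $2^{2pS}\le\theta^{m/25}$ products $A\times B$. Those with $\lambda(B)<\theta^{-m/24}$ have total measure $o(1)$. So the first factors of the remaining products cover a set of $u$ of measure at least $\beta/2$. Applying the lemma to their second factors, we again find an accepted word with $L(uv)\ge\log n+d$. Hence $p\,S_p(n,L)>(m\log\theta)/50$. \hfill$\square$

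\section{Conclusion}

A deterministic tester that sees the output of an RNG only once can reject everything the LZ77 test rejects with sublinear memory, but the saving is only a factor of order $\log\log n$. If the sample can be read again, as with a seeded generator or a recorded file, the saving is of order $\log n/\log\log n$. These two expressions depend on the integer code (\ref{int}), whereas Theorem~\ref{main} concerns only the parsing.

Gross defects are much cheaper to exclude. For example, $O(\log n)$ bits and one pass suffice to reject every sample with at most $\sqrt n$ phrases, and no fixed number of passes with that memory does better than a constant multiple of $\sqrt n$.

All our bounds are asymptotic, and we have not tried to make the constants practical. When the number of passes $p$ grows with $n$, the two bounds in Theorem~\ref{main} differ by a factor of order $p$, and we leave this case open.

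\begin{thebibliography}{20}

\bibitem{rm}
B.~Ya. Ryabko and V.~A. Monarev, ``Using information theory approach to randomness testing,'' \emph{J. Statist. Plann. Inference}, vol.~133, no.~1, pp.~95--110, 2005.

\bibitem{r21}
B.~Ryabko, ``Calibrating random number generator tests,'' arXiv:2105.06638, 2021.

\bibitem{zl}
J.~Ziv and A.~Lempel, ``A universal algorithm for sequential data compression,'' \emph{IEEE Trans. Inform. Theory}, vol.~23, no.~3, pp.~337--343, 1977.

\bibitem{r24}
B.~Ryabko, ``Building test batteries based on analysing random number generator tests within the framework of algorithmic information theory,'' arXiv:2404.02708, 2024.

\bibitem{mmp}
E.~Mayordomo, P.~Moser and S.~Perifel, ``Polylog space compression, pushdown compression, and Lempel-Ziv are incomparable,'' arXiv:0903.4101, 2009.

\bibitem{ga}
T.~Gagie, ``A nearly tight memory-redundancy trade-off for one-pass compression,'' arXiv:0708.1877, 2007.

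\bibitem{rrrs}
S.~Raskhodnikova, D.~Ron, R.~Rubinfeld and A.~Smith, ``Sublinear algorithms for approximating string compressibility,'' \emph{Algorithmica}, vol.~65, no.~3, pp.~685--709, 2013.

\bibitem{be}
R.~Becker, M.~Canton, D.~Cenzato, S.-H. Kim, B.~Kodric and N.~Prezza, ``Sketching and streaming for dictionary compression,'' arXiv:2310.17980, 2023.

\bibitem{mz}
G.~Marsaglia and A.~Zaman, ``Monkey tests for random number generators,'' \emph{Comput. Math. Appl.}, vol.~26, no.~9, pp.~1--10, 1993.

\bibitem{bl}
S.~R. Blackburn, ``Non-overlapping codes,'' arXiv:1303.1026, 2013.

\bibitem{kn}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{av}
D.~Aldous and U.~Vazirani, ``\,`Go with the winners' algorithms,'' in \emph{Proc. 35th IEEE Symp. on Foundations of Computer Science}, 1994, pp.~492--501.

\bibitem{mnsw}
P.~B. Miltersen, N.~Nisan, S.~Safra and A.~Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{J. Comput. System Sci.}, vol.~57, no.~1, pp.~37--49, 1998.

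\bibitem{pa}
M.~P\u{a}tra\c{s}cu, ``Unifying the landscape of cell-probe lower bounds,'' \emph{SIAM J. Comput.}, vol.~40, no.~3, pp.~827--847, 2011.

\end{thebibliography}

\end{document}
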